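# A Balanced Phase I – Phase II Potential Reduction Algorithm for Linear Programming, with Exact Termination in $O(\sqrt{mn}\,\ln(n\kappa))$ Iterations Given a Dual Condition Bound $\kappa$

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Freund's warm start algorithm keeps the optimal value gap below a user-specified multiple $\beta$ of the infeasibility, and gains one digit in every $O(n)$ iterations. We give an algorithm that keeps the same balance and whose guaranteed number of digits grows with the *square* of the number of iterations.

We use Freund's hypotheses, together with a known bound $\kappa$ on the spread of the positive coordinates of the vertices and extreme rays of the dual slack region. This bound depends on the constraint matrix and the objective, but not on the right-hand side, the warm start, or $\beta$. Let $\Lambda=\ln(n\kappa)$, and let $m$ be the rank of the constraints. The infeasibility falls monotonically, and reaches $\varepsilon$ times its initial value in $O\big(\sqrt{n\Lambda(\Lambda+\ln(C_2/\varepsilon))}\big)$ iterations, where $C_2$ is computed from the starting point. An exact optimal solution is reached in $O(\sqrt{mn}\,\Lambda)$ iterations.

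For Phase I alone, the last bound holds with $\kappa$ replaced by a known bound on the circuit imbalance of the constraint matrix. In terms of $n$, both termination bounds lower the best exponent known to us from $3/2$ to $1$. An iteration is a bounded number of least-squares computations in exact real arithmetic.

**Key words:** Linear program, potential function, warm start, finite termination, condition number.

## 1. Introduction

This paper studies how fast a linear program can be solved from an infeasible starting point when the user prescribes the relative priority of feasibility and optimality. In Anstreicher's combined Phase I – Phase II format [2], the problem is

$$\text{LP}:\qquad z^*=\min\{c^Tx:\ Ax=b,\ \xi^Tx=0,\ x\ge0\},$$

with $n$ variables and equations of rank $m$. The warm start $x^0$ violates only the equation $\xi^Tx=0$. Freund [6] lets the user choose $\beta>0$ and imposes on all iterates the *$\beta$-balancing constraint* $c^Tx-z^*<\beta\xi^Tx$. His convergence theorem [6, Theorem 3.1] gives

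$$\xi^Tx^k\le(\xi^Tx^0)\,C_1e^{-k/6q},\qquad q=n+1+\sqrt{n+1},\tag{1.1}$$

with corresponding estimates for the objective values and the lower bounds. The constant $C_1$ comes from another linear program, whose data include $z^*$. His later balanced path-following method [7] also uses $O(n)$ iterations per digit.

Without the balancing constraint, $O(\sqrt n)$ iterations per digit suffice (Renegar [14]; Ye, Todd and Mizuno [18]). Lee and Sidford [9] need $\sqrt m$ times a polylogarithmic factor. All these bounds are linear in the number of digits.

A second line of work, begun by Tardos [16], seeks exact solutions at a cost independent of the right-hand side.

- Vavasis and Ye [17] use $O(n^{3.5})$ iterations, and Dadush, Huiberts, Natura and Végh [3] use $O(n^{2.5}\ln n)$, each times the logarithm of a condition number of the matrix. These bounds are also independent of the objective.
- Allamigeon et al. [1] bound the iteration count by straight line complexity; see also [4]. Their theorem applies to our auxiliary problem with two linear pieces per coordinate, and gives $O(n^{3/2}\ln(n\kappa))$ iterations for the $\kappa$ used here.
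- For feasibility, Dadush, Natura and Végh [5] make $O(m)$ calls to an approximate solver. With circuit imbalance $\kappa_0$, this amounts to $O(m\sqrt n\ln(n\kappa_0))$ iterations, or to $m^{3/2}\ln(n\kappa_0)$ times a polylogarithmic factor if [9] is used.

Strongly polynomial algorithms are now known (see [10], which builds on work of OpenAI). They need no condition number, but the operation count in [10] has degree 50.

**The results.** Assume Freund's hypotheses and a known dual condition bound $\kappa$, as in A(i)–A(iv) below. With $\Lambda=\ln(n\kappa)$ and an absolute constant $a$, we replace (1.1) by

$$\xi^Tx^k\le(\xi^Tx^0)\,C_2\exp\Big(a\Lambda-\frac{k^2}{an\Lambda}\Big).\tag{1.2}$$

Under the same assumptions: (i) the iterates are $\beta$-balanced and their infeasibility is monotone; (ii) $C_2$ is known before the run; and (iii) an exact optimal solution is found in $O(\sqrt{mn}\,\Lambda)$ iterations, whatever the right-hand side, the warm start and $\beta$.

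The method also solves Phase I exactly in $O(\sqrt{mn}\ln(n\kappa_0))$ iterations, for any feasible real system, given only a bound $\kappa_0$ on its circuit imbalance. This saves a factor $\sqrt m$ over [5] with a standard solver. It also improves on the combination of [5] and [9] whenever $m\ge\sqrt n$.

**The method and its sources.** We follow the dual central path while continually removing part of each large primal variable from the problem. The removal rule turns the path into a descent path for a potential function whose total decrease is only $O(n\Lambda)$. A step that gains about $h$ in the logarithm of the accuracy lowers this potential by order $1/h$ when $h$ is small. Hence few steps can be short.

Setting large variables aside is in the spirit of Tardos [16] and Orlin [13]. Ratios of vertex coordinates serve as a condition measure in Kitahara and Mizuno [8]. Our Cauchy–Schwarz estimate is modelled on Nesterov and Nemirovski's bound for the length of a central path [12]. Our long step is a two-layer least-squares step of the kind used in [11] and [17]. To our knowledge, the removal rule, its potential function and the resulting bounds are new.

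Section 2 states the assumptions and converts LP to a problem over a polytope. Section 3 introduces the potential function and proves the convergence theorem from properties of the algorithm. Section 4 constructs the algorithm and proves those properties. Section 5 treats Phase I alone and other variants.

## 2. Notation, Assumptions, and Conversions

### Notation

The vector of ones is $e$, and $S=\operatorname{diag}(s)$. An unmarked norm is Euclidean. For an index set $J$, the vector $y^J$ agrees with $y$ on $J$ and is zero elsewhere.

Let $M$ be the matrix $A$ with the row $\xi^T$ appended. Put $\bar b=(b,0)$, $m=\operatorname{rank}M$ and $W=\ker M$. The dual slack region of LP is

$$\mathcal D=\{v\in c+W^\perp:\ v\ge0\}.$$

An *iteration* consists of a bounded number of least-squares problems with $O(n)$ variables. Arithmetic is exact.

### Assumptions

**A(i)** $Ax^0=b$, $x^0>0$, $\xi^Tx^0>0$, and a bound $B^0\le z^*$ is given.

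**A(ii)** $\beta>0$ and $t^0:=B^0-c^Tx^0+\beta\xi^Tx^0>0$.

**A(iii)** The optimal set of LP is nonempty and bounded, and $n\ge3$.

**A(iv)** A number $\kappa\ge1$ is given with two properties. The positive coordinates of every vertex of $\mathcal D$ lie in $[1/\kappa,\kappa]$. Any two positive coordinates of an extreme ray of $\mathcal D$ have ratio at most $\kappa$.

A(i)–A(iii) are the hypotheses behind (1.1). A number as in A(iv) always exists, so the assumption is only that we know one. For integer $A,\xi,c$, Cramer's rule shows that any bound on the absolute subdeterminants of $\binom{M}{c^T}$ will do.

Fix any $\eta$ with $A\eta=0$ and $\xi^T\eta=\xi^Tx^0$. One exists because LP is feasible. Define

$$D=\|\eta\|_\infty+|c^T\eta|+\beta\xi^Tx^0,\qquad \omega=\min\{t^0,x^0_1,\dots,x^0_n\},\qquad C_2=\max\{1,D/\omega\}.\tag{2.1}$$

### An Auxiliary Problem

Let $V$ be a subspace of $\mathbb R^N$, with $N\ge4$, and consider

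$$\text{AP}:\qquad \min\{d^Ts:\ s\in P\},\qquad P=\{s\in V:\ s\ge0,\ e^Ts=1\}.$$

We require $P$ to contain a strictly positive point. We are given $R>0$ with $R\ge\|d\|_\infty$. We are also given $\sigma\in(0,1]$ such that every positive coordinate of every vertex of $P$ is at least $\sigma$. Put

$$K=10N/\sigma\ge40,\qquad \mathcal L=\{\zeta\in V:e^T\zeta=0\},\qquad \operatorname{gap}_g(u)=g^Tu-\min_{s\in P}g^Ts .$$

Then $\mathcal L^\perp=V^\perp+\mathbb Re$, and adding an element of $\mathcal L^\perp$ to $g$ leaves $\operatorname{gap}_g$ unchanged on $P$.

For $\mu\ge0$, a *$\mu$-certificate* is a vector $Y$ with

$$Y\ge0,\qquad Y-d\in\mathcal L^\perp,\qquad u^TY\le2N\mu\ \text{ for every optimal solution $u$ of AP}.\tag{2.2}$$

### Converting LP to AP and Back

**Proposition 2.1.** *Under A(i)–A(iv), LP determines an instance of AP with $N=n+1$, $\dim P=m$, $\sigma=1/(2n\kappa^2)$ and $R=3D/\sigma$. Any $\mu$-certificate for it yields a vector $\hat x$ with*

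$$M\hat x=\bar b,\qquad \hat x\ge-Ee,\qquad c^T\hat x-E\le z^*,\qquad\text{where }E=4nN\kappa\mu.\tag{2.3}$$

**Proof:** Let $U=2n\kappa$ and

$$P=\{(v,\ U-e^Tv)/U:\ v\in\mathcal D,\ e^Tv\le U\}.$$

This has the required form, with $\mathcal L=\{(\zeta,-e^T\zeta):\zeta\in W^\perp\}$ and $V=\mathcal L+\mathbb R\,(c,U-e^Tc)$.

By A(iii), no nonzero $x\ge0$ in $W$ has $c^Tx\le0$. By separation, $\mathcal D$ therefore contains a positive point. Every vertex $v$ of $\mathcal D$ has $e^Tv\le U/2$. Moving slightly from a vertex toward the positive point gives a positive point of $P$, so $\dim P=m$.

A vertex of $P$ comes either from a vertex $v$ of $\mathcal D$, or from a point $v+v'$ with $e^T(v+v')=U$, where $v'$ spans an extreme ray. In the second case $e^Tv'\ge n\kappa$, so the positive coordinates of $v'$ are at least $1$. Thus $\sigma=1/(\kappa U)$ is valid.

Put $\bar x=x^0-\eta$ and $\bar d=(\bar x,0)$. Then $M\bar x=\bar b$ and $\bar d\ge-De$. Let $v^*$ be a dual optimal vertex of $\mathcal D$, so that

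$$x^Tv^*=c^Tx-z^*\quad\text{whenever }Mx=\bar b.\tag{2.4}$$

The corresponding vertex $u^*$ of $P$ minimizes $\bar d$ over $P$ and has $u^*_N\ge\frac12$. By A(i) and A(ii), $\bar d^Tu^*=(c^T\bar x-z^*)/U\le D$.

Define $d_j=\min\{\bar d_j,R\}$. If a vertex $u$ has $u_j>0$ for some $j$ with $\bar d_j>R$, then $\bar d^Tu\ge d^Tu\ge R\sigma-D=2D$. At all other vertices, $d^Tu=\bar d^Tu$. Hence $u^*$ also minimizes $d$, and $(\bar d-d)^Tu^*=0$.

Given a $\mu$-certificate $Y$, let $\bar Y=Y+\bar d-d\ge0$, and let $\hat x_j=\bar Y_j-\bar Y_N$ for $j\le n$. The relation $\bar Y-\bar d\in\mathcal L^\perp$ says that $\hat x-\bar x\in W$. From $\bar Y^Tu^*\le2N\mu$ we obtain $\bar Y_N\le4N\mu\le E$ and $\hat x^Tv^*\le2NU\mu=E$. Now (2.4) gives (2.3). $\square$

**Proposition 2.2.** *Let $\hat x$ satisfy (2.3), and let $\max\{B^0,c^T\hat x-E\}\le B\le z^*$. Put*

$$\lambda=\min\{1,E/\omega\},\qquad x=\lambda x^0+(1-\lambda)\hat x.\tag{2.5}$$

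*Then $Ax=b$, $\xi^Tx=\lambda\xi^Tx^0$, $x\ge\lambda^2\omega e$, and $B-c^Tx+\beta\xi^Tx\ge\lambda^2\omega$.*

**Proof:** The equations are immediate. We have $B\ge\lambda B^0+(1-\lambda)(c^T\hat x-E)$. Hence $B-c^Tx+\beta\xi^Tx$ is at least $\lambda\omega-(1-\lambda)E$, and so is each $x_j$. This quantity equals $\lambda^2\omega$ in both cases of (2.5). $\square$

## 3. The Potential Reduction Problem and Its Convergence Properties

For a positive $s\in P$, let $\Pi_s$ be the orthogonal projection onto $S^{-1}\mathcal L$. Thus $\Pi_sSg=0$ exactly when $g\in\mathcal L^\perp$. Define

$$\rho(s,g)=\Pi_s(Sg-e),\qquad y(s,g)=S^{-1}\big(e+\rho(s,g)\big).$$

The norm of $\rho$ is the Newton decrement of $g^Ts-\sum_j\ln s_j$ on $P$. By Proposition A.1 of the Appendix, $y(s,g)-g\in\mathcal L^\perp$.

Let $\tau=K^{-4}$, and define

$$\phi(t)=\begin{cases}\ln t,&t\ge\tau,\\ 2\ln\tau-\ln t+2t/\tau-2,&0<t\le\tau.\end{cases}$$

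This function is continuously differentiable, and $|\phi''(t)|=t^{-2}$ for $t\ne\tau$. Its minimum is attained at $\tau/2$ and exceeds $\ln\tau-1\ge-5\ln K$.

The algorithm keeps a vector $w$ of removed multipliers and a scale $\mu$. Throughout, the remaining scaled objective is $g=(d-w)/\mu$. The potential reduction problem is

$$\text{PR}:\qquad\underset{s,w,\mu}{\text{minimize}}\quad F(s)=\sum_{j=1}^N\phi(s_j)$$

subject to

$$s\in P,\quad s>0,\quad w\ge0,\quad\mu>0,\quad\|\rho(s,g)\|\le\tfrac1{50},\tag{3.1a}$$

$$w^Tu=0\ \text{ for every optimal solution $u$ of AP},\tag{3.1b}$$

$$\min\{\operatorname{gap}_g(u),1\}=\min\{\operatorname{gap}_d(u)/\mu,\ 1\}\ \text{ for every vertex $u$ of $P$}.\tag{3.1c}$$

The algorithm preserves (3.1b) and (3.1c) without testing them.

**Proposition 3.1.** *Let $s\in P$ be positive, let $g$ be any vector with $\|\rho(s,g)\|\le\frac12$, and let $y=y(s,g)$.*

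*(i) $\frac12\le s_jy_j\le\frac32$ for all $j$, and $y^Tu-2N\le\operatorname{gap}_g(u)\le y^Tu$ for all $u\in P$.*

*(ii) Let $\Gamma\ge1$. If a vertex $u$ has $u_j>0$ for some $j$ with $s_j\le1/(K\Gamma)$, then $\operatorname{gap}_g(u)\ge\Gamma$.*

*(iii) If $(s,w,\mu)$ is feasible for PR and $g=(d-w)/\mu$, then $w+\mu y$ is a $\mu$-certificate.*

**Proof:** (i) The first claim follows from $Sy=e+\rho$. The second follows because $\operatorname{gap}_g=\operatorname{gap}_y$ and $0\le\min_{u\in P}y^Tu\le y^Ts\le2N$.

(ii) Here $y^Tu\ge\sigma K\Gamma/2=5N\Gamma$. Apply (i).

(iii) Only the last condition of (2.2) needs proof. By (3.1c), an optimal $u$ has $\operatorname{gap}_g(u)=0$, so $y^Tu\le2N$. By (3.1b), $w^Tu=0$. $\square$

A *cluster* is an interval $[\alpha,K\alpha]$ with $\alpha>0$. The next lemma shows that the vertex gaps have few orders of magnitude.

**Lemma 3.1.** *Let $G$ be a face of $P$ that contains an optimal solution of AP. The positive values of $\operatorname{gap}_d$ at the vertices of $G$ are covered by at most $\dim G$ clusters.*

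**Proof:** For $\alpha\ge0$, let $G_\alpha$ be the smallest face containing all vertices of $G$ with gap at most $\alpha$. Averaging at most $N$ of these vertices gives a point $f$ with $f_j\ge\sigma/N$ in every coordinate that does not vanish on $G_\alpha$. For $u\in G_\alpha$, the point $(f-u/K)/(1-1/K)$ lies in $P$. Hence

$$\operatorname{gap}_d(u)\le K\operatorname{gap}_d(f)\le K\alpha.$$

Let $\alpha_1$ be the least positive vertex gap in $G$, and let $\alpha_{i+1}$ be the least one exceeding $K\alpha_i$. The clusters $[\alpha_i,K\alpha_i]$ cover all the positive vertex gaps. Since $G_0\subsetneq G_{\alpha_1}\subsetneq G_{\alpha_2}\subsetneq\cdots$, there are at most $\dim G$ of them. $\square$

From now on, $\ell$ is an integer with $1\le\ell\le N$ such that $\ell$ clusters cover all positive values of $\operatorname{gap}_d$ at vertices of $P$. The algorithm does not need to know $\ell$.

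**Lemma 3.2.** *Suppose that $F(s^0)\le0$, and that for $i=1,\dots,k$ there are $h_i\in(0,\frac1{10}]$ with*

$$\mu_i\le\frac{\mu_{i-1}}{1+h_i},\qquad F(s^i)\le F(s^{i-1})+h_i-\frac1{150h_i},\qquad \sum_{i=1}^kh_i\le35\,\ell\ln K.\tag{3.2}$$

*Then*

$$k\le460\sqrt{\ell N}\ln K\qquad\text{and}\qquad\mu_k\le\mu_0\exp\Big(-\frac{k^2}{12000\,N\ln K}\Big).$$

**Proof:** Put $T=\sum h_i$. Since $F\ge-5N\ln K$, summing the middle inequality gives

$$\sum_i1/h_i\le150(5N\ln K+T)\le6000\,N\ln K.$$

By Cauchy–Schwarz, $k^2\le T\sum_i1/h_i\le6000\,TN\ln K$. The bound on $T$ gives the first claim. The second follows from $\mu_k\le\mu_0e^{-T/2}$. $\square$

Algorithm 1 of Section 4 starts with $k_0=O(\sqrt N\ln K)$ centering iterations and with $\mu_0=100R$. Theorem 4.3 shows that its later iterations satisfy (3.2), with $h_i\ge1/(11\sqrt N)$. Each of them produces a $\mu_i$-certificate, and the last has $\mu_i=0$.

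To solve LP, apply Algorithm 1 to the instance of Proposition 2.1. During centering, set $(x^k,B^k)=(x^0,B^0)$. Afterwards, obtain $\hat x$ and $E$ from the current certificate, define $x^k$ by (2.5), and set

$$B^k=\max\{B^{k-1},\ c^T\hat x-E\}.$$

After termination the sequence is taken to be constant.

**Theorem 3.1 (Convergence).** *Assume A(i)–A(iv), and let $\Lambda=\ln(n\kappa)$. There is an absolute constant $a$ such that the following hold with*

$$\varepsilon_k=(\xi^Tx^0)\,C_2\exp\Big(a\Lambda-\frac{k^2}{an\Lambda}\Big).$$

*(i) $Ax^k=b$ and $B^k\le B^{k+1}\le z^*$. Before termination, $x^k>0$ and $c^Tx^k-B^k<\beta\xi^Tx^k$.*

*(ii) $0\le\xi^Tx^{k+1}\le\xi^Tx^k\le\varepsilon_k$. Once $\xi^Tx^k<\xi^Tx^0$, every iteration divides the infeasibility by at least $1+1/(11\sqrt{n+1})$.*

*(iii) Let $\theta^*$ be the multiplier of $\xi^Tx=0$ in any dual optimal solution. Then*

$$-|\theta^*|\varepsilon_k\le c^Tx^k-z^*\le c^Tx^k-B^k\le\beta\varepsilon_k,\qquad 0\le z^*-B^k\le(\beta+|\theta^*|)\varepsilon_k.$$

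*(iv) For $k\ge a\sqrt{mn}\,\Lambda$, the point $x^k$ is an optimal solution of LP and $B^k=z^*$.*

**Proof:** Propositions 2.1 and 2.2 give (i). They also give

$$\frac{\xi^Tx^k}{\xi^Tx^0}=\min\Big\{1,\ 2400\,n^2N\kappa^3\,\frac D\omega\,\frac{\mu_i}{\mu_0}\Big\},\qquad i=k-k_0\ge1.$$

This proves the monotonicity and the contraction factor in (ii).

By Lemma 3.1 we may take $\ell=m$. Insert the bound of Lemma 3.2 for $\mu_i$, and use

$$i^2\ge k^2/2-k_0^2,\qquad k_0^2=O(N\ln^2K),\qquad\ln K=O(\Lambda).$$

This gives $\xi^Tx^k\le\varepsilon_k$ for large enough $a$. For $k\le k_0$, a large $a$ makes $\varepsilon_k\ge\xi^Tx^0$.

At termination $E=\lambda=0$. By (2.3), $x^k=\hat x$ is then optimal, and $B^k=z^*$. Lemma 3.2 bounds the number of iterations, which proves (iv).

Finally, weak duality gives $c^Tx^k\ge z^*+\theta^*\xi^Tx^k$. Combining this with $B^k\le z^*$ and $c^Tx^k-B^k\le\beta\xi^Tx^k$ proves (iii). $\square$

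## 4. The Algorithm

The basic operation moves a multiple of a vector $p\ge0$ out of the objective and into $w$. For $h>0$, the *transfer of $p$ with length $h$* is

$$w'=w+\frac{\mu h}{1+h}\,p,\qquad\mu'=\frac{\mu}{1+h}.\tag{4.1}$$

With $r=\Pi_sS(g-p)$, the new objective $g'=(d-w')/\mu'$ satisfies

$$g'=(1+h)g-hp,\qquad\rho(s,g')=\rho(s,g)+hr.\tag{4.2}$$

**Lemma 4.1 (Transfer).** *Let $(s,w,\mu)$ be feasible for PR, let $\Gamma\ge1$, and let $h\|r\|\le\frac1{10}$. Suppose that $p_j>0$ only where $s_j\le1/(K\Gamma)$. Then every vertex $u$ satisfies*

$$\min\{\operatorname{gap}_{g'}(u),\Gamma\}=\min\{(1+h)\operatorname{gap}_g(u),\Gamma\},\tag{4.3}$$

*and $(w',\mu')$ satisfies (3.1b) and (3.1c).*

**Proof:** By (4.2), Proposition 3.1(ii) applies at $s$ to both $g$ and $g'$. A vertex with $p^Tu>0$ therefore has both gaps at least $\Gamma$. For such a vertex, both sides of (4.3) equal $\Gamma$.

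Consequently, every vertex that minimizes either objective has $p^Tu=0$. At all vertices with $p^Tu=0$ we have $g'^Tu=(1+h)g^Tu$, so their gaps are multiplied by exactly $1+h$. This proves (4.3).

The hypothesis also holds with $\Gamma=1$, and that case of (4.3) preserves (3.1c). By (3.1c), the optimal vertices of AP minimize $g$. They are therefore orthogonal to $p$, which preserves (3.1b). $\square$

A *potential step* takes

$$p_j=2\max\Big\{\frac1{s_j}-\frac1\tau,\ 0\Big\},\qquad h=\frac1{10\max\{1,\|r\|\}}.\tag{4.4}$$

It performs the transfer (4.1), and then the Newton step $s'=S(e-\rho(s,g'))$. The choice of $p$ makes $S\nabla F(s)=e-Sp$.

**Theorem 4.1 (Potential Step).** *If $(s,w,\mu)$ is feasible for PR, then so is $(s',w',\mu')$. Moreover, (4.3) holds with $\Gamma=K^3$, and*

$$\|\rho(s',g')\|\le0.0144,\qquad\frac1{11\sqrt N}\le h\le\frac1{10},\qquad F(s')\le F(s)+h-\frac1{150h}.$$

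**Proof:** Write $\rho=\rho(s,g)$ and $\rho'=\rho+hr$, so that $\|\rho'\|\le0.12$. By Proposition A.1, $s'$ is a positive point of $P$ and $\|\rho(s',g')\|\le0.0144$. Since $\tau=K^{-4}$, Lemma 4.1 applies with $\Gamma=K^3$. This proves feasibility.

We have $\Pi_s(e-Sp)=r-\rho$, and the coordinates of $e-Sp$ lie in $[-1,1]$. Hence $\|r\|\le\sqrt N+\frac1{50}$, which gives the lower bound on $h$.

Along the Newton step, each coordinate stays above $0.88$ times its initial value. Taylor's theorem gives

$$\begin{aligned}F(s')-F(s)&\le-(r-\rho)^T(\rho+hr)+\frac{\|\rho'\|^2}{2(0.88)^2}\\&=-h\|r\|^2-(1-h)r^T\rho+\|\rho\|^2+\frac{\|\rho'\|^2}{2(0.88)^2}\\&\le-h\|r\|^2+\frac{\|r\|}{50}+\frac1{100}.\end{aligned}$$

If $\|r\|\ge1$, this is at most $-0.07\|r\|=-0.007/h$. Otherwise $h=\frac1{10}$, and it is at most $0.03=h-0.007/h$. Since $0.007>1/150$, the claim follows. $\square$

Potential steps have $h\le\frac1{10}$, whereas consecutive clusters can be arbitrarily far apart. A second kind of step crosses these distances.

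Let $J=\{j:s_j\le1/K\}$ and $y=y(s,g)$. Among the vectors $p$ supported in $J$ that minimize $\|\Pi_sS(g-p)\|$, choose the one that minimizes $\|S(p-y^J)\|$. Put $r=\Pi_sS(g-p)$. The *long step* acts as follows.

- If $p\not\ge0$, it does nothing.
- If $p\ge0$ and $r=0$, it terminates with the output $w+\mu p$.
- If $p\ge0$ and $r\ne0$, it transfers $p$ with length $1/(200\|r\|)$.

It never changes $s$, and so never changes $F$.

**Theorem 4.2 (Long Step).** *Let $(s,w,\mu)$ be feasible for PR, with $\|\rho(s,g)\|\le0.0144$.*

*(i) The long step either preserves feasibility for PR or terminates with a $0$-certificate.*

*(ii) Let $0\le\gamma\le K^{-2}$. Suppose that every vertex has $\operatorname{gap}_g\le\gamma$ or $\operatorname{gap}_g\ge K^3$. Then $p\ge0$ and $\|r\|\le K\gamma/10$. Hence the step terminates or yields $\mu'\le20K\gamma\mu$, and it terminates if $\gamma=0$.*

**Proof:** (i) A transfer raises $\|\rho\|$ by at most $0.005$, so (3.1a) is kept. Lemma 4.1 with $\Gamma=1$ gives (3.1b) and (3.1c). At termination $g-p\in\mathcal L^\perp$. By Proposition 3.1(ii) and (3.1c), every optimal solution vanishes on $J$. Thus $w+\mu p$ satisfies (2.2) with the bound $0$.

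(ii) Call a vertex *low* if its gap is at most $\gamma$, and *high* otherwise. Low vertices vanish on $J$, by Proposition 3.1(ii).

Write $s$ as a convex combination of vertices. Since $\operatorname{gap}_g(s)\le2N$, the high vertices carry total weight at most $2N/K^3=\sigma/(5K^2)$. Therefore

$$\|s^J\|_1\le\frac{\sigma}{5K^2},\tag{4.5}$$

and each coordinate outside $J$ is positive at some low vertex. Averaging at most $N$ low vertices gives $f\in P$ with

$$f^J=0,\qquad f_j\ge\sigma/N=10/K\ \ (j\notin J),\qquad\operatorname{gap}_g(f)\le\gamma.$$

*The bound on $r$.* The normal equations of the first least-squares problem say that $r^J=0$. Also $Sr\in\mathcal L$, and $g^TSr=(g-p)^TSr=\|r\|^2$. If $r\ne0$, the point $f-10\,Sr/(K\|r\|)$ lies in $P$, since $s_j\le1$ for all $j$. Its gap is nonnegative, so $10\|r\|/K\le\gamma$.

*The sign of $p$.* Put $\psi=y-y^J-S^{-1}r$. This vector vanishes on $J$, and $\|\psi\|_\infty\le(\frac32+\|r\|)K\le2K$.

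The solutions of the first least-squares problem are the vectors $p$ supported in $J$ with $y-p-S^{-1}r\in\mathcal L^\perp$. In terms of $\chi=S(p-y^J)$, this condition reads

$$\chi^T(S^{-1}\zeta)^J=\psi^T\zeta\qquad\text{for all }\zeta\in\mathcal L.\tag{4.6}$$

In particular, $\psi^T\zeta=0$ when $\zeta\in\mathcal L$ and $\zeta^J=0$. We claim that

$$|\psi^T\zeta|\le\frac{4K}\sigma\|\zeta^J\|_1\qquad\text{whenever }\zeta\in\mathcal L,\ \zeta^J\ge0.\tag{4.7}$$

For small $\alpha>0$, the point $f+\alpha\zeta$ lies in $P$. Hence $\alpha\zeta=\sum_u\lambda_u(u-f)$ for some convex weights $\lambda_u$ on the vertices. The terms with $u^J=0$ are orthogonal to $\psi$. The other terms have total weight at most $\alpha\|\zeta^J\|_1/\sigma$, and each has $|\psi^T(u-f)|\le4K$. This proves (4.7).

The least-norm solution of (4.6) has the form $\chi=(S^{-1}\bar\zeta)^J$ with $\bar\zeta\in\mathcal L$. Thus $\|\chi\|^2=\psi^T\bar\zeta$, and $|\bar\zeta_j|\le\|\chi\|s_j$ for $j\in J$. Apply (4.7) to $\|\chi\|(s-f)$ and to $\|\chi\|(s-f)+\bar\zeta$. With (4.5), this gives

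$$\|\chi\|^2\le\frac{4K}\sigma\cdot3\|\chi\|\,\|s^J\|_1\le\frac{12}{5K}\|\chi\|.$$

So $\|\chi\|\le\frac12$, and $s_jp_j=s_jy_j+\chi_j\ge0$ for $j\in J$.

Finally, if a transfer is made, then $\mu'\le200\|r\|\mu\le20K\gamma\mu$. $\square$

The two steps are combined as follows.

**Algorithm 1** $(V,d,R,\sigma)$

**Step 0 (Center).** Use Proposition A.2 to find a positive $s\in P$ with $\|\Pi_se\|\le\frac1{100}$. Set $w=0$ and $\mu=100R$.

**Step 1 (Begin a Stage).** Set $\mu_{\rm start}=\mu$.

**Step 2 (Potential Step).** Take the potential step (4.4).

**Step 3 (Test).** If $\mu>\mu_{\rm start}/K^3$, go to Step 2.

**Step 4 (Long Step).** Take the long step. If it terminates, record $\mu=0$ and stop. Otherwise go to Step 1.

After centering, an iteration is one pass through Step 2, together with Step 4 when that follows. Its certificate is $w+\mu y(s,g)$, or the output of the long step at termination.

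**Theorem 4.3.** *Algorithm 1 terminates within $4\ell+1$ stages. After centering, its iterations satisfy the hypotheses of Lemma 3.2, with $h_i\ge1/(11\sqrt N)$. Iteration $i$ yields a $\mu_i$-certificate, and the last one yields a $0$-certificate.*

**Proof:** After Step 0 we have $\|g\|_\infty\le\frac1{100}$ and $\|Sg\|\le\frac1{100}$. Thus the starting triple is feasible for PR. All its gaps are below $1$, and each coordinate is positive at some vertex. Proposition 3.1(ii) therefore gives $s_j>1/K$ for all $j$, so $F(s^0)\le0$.

Let $h_i$ be the length of the $i$-th potential step. Theorems 4.1 and 4.2(i) and Proposition 3.1(iii) give the certificates, the bounds on $h_i$, and the first two inequalities of (3.2).

Each stage is finite, and its lengths $h_i$ sum to at most $6\ln K+\frac1{10}\le7\ln K$. Since $7(4\ell+1)\le35\ell$, it remains to count the stages.

Consider the values of $\mu$ on entry to Step 4. Each is at most $K^{-3}$ times the preceding one. Call such a value *busy* if some vertex has

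$$K^{-2}\mu\le\operatorname{gap}_d(u)\le K^4\mu,$$

and *quiet* otherwise. The busy values caused by a cluster $[\alpha,K\alpha]$ lie in $[K^{-4}\alpha,K^3\alpha]$. There are at most three of them, so at most $3\ell$ values are busy.

Let $\mu$ be quiet, and let $\gamma\mu$ be the largest vertex value of $\operatorname{gap}_d$ below $K^{-2}\mu$. By (3.1c), the vertices with $\operatorname{gap}_d\le\gamma\mu$ have $\operatorname{gap}_g\le\gamma$.

Every other vertex has $\operatorname{gap}_d>K^4\mu\ge\mu_{\rm start}$, where we use $\mu_{\rm start}\le1.1K^3\mu$. By (3.1c), its scaled gap was at least $1$ when the stage began. Applying (4.3) with $\Gamma=K^3$ to each potential step of the stage shows that now $\operatorname{gap}_g\ge K^3$.

Thus Theorem 4.2(ii) applies. If the algorithm does not terminate, then $\gamma>0$, and $\gamma\mu$ lies in some cluster $[\alpha,K\alpha]$. The present value $\mu$ exceeds $\alpha$. The next value on entry to Step 4 is at most

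$$20K\gamma\mu/K^3\le\gamma\mu/K\le\alpha.$$

Each $\alpha$ is crossed only once, so at most $\ell$ quiet values fail to terminate the algorithm. The total is at most $3\ell+\ell+1$ stages. $\square$

## 5. Variants and Consequences

**Exact Phase I for an arbitrary real system.** A feasible point can be found under a condition that does not involve $c$. Delete dependent rows of $M$. The *circuit imbalance* of $M$ is the largest absolute entry of the tableaux $M_B^{-1}M$, over all bases $B$; see [3, 5].

A nonzero vector of minimal support in $W^\perp$, scaled so that one of its entries is $1$, is a row of some tableau. The circuit imbalance therefore bounds the absolute ratios of its nonzero entries.

**Theorem 5.1.** *Let $M$ be a real $m\times n$ matrix of rank $m\ge1$, with $n\ge3$, and let $\kappa_0$ be a known bound on its circuit imbalance. For any real $\bar b$ such that $Mx=\bar b$, $x\ge0$ is feasible, Algorithm 1 finds an exact solution in $O(\sqrt{mn}\ln(n\kappa_0))$ iterations.*

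**Proof:** Solve $M\bar x=\bar b$. If $\bar x=0$, we are done. Otherwise put $H=2\kappa_0\|\bar x\|_1$ and $N=2n+1$, and define

$$V=\{(v,v',v_N):\ v-v'\in W^\perp\},\qquad d=(\bar x,\ He-\bar x,\ 0),\qquad R=2H.$$

The polytope $P$ contains $e/N$. Each of its vertices has minimal support in $V$. A vertex is therefore one of the following:

- the last unit vector $u^*$;
- a vector with $v_j=v'_j=\frac12$ for one index $j$;
- a multiple of $(\zeta^+,\zeta^-,0)$, where $\zeta\in W^\perp$ has minimal support and $\zeta^\pm$ are its positive and negative parts.

Thus $\sigma=1/(n\kappa_0)$ is valid.

A basic feasible solution $x^*$ has $x_B^*=M_B^{-1}M\bar x$, so $0\le x^*\le(H/2)e$. On $P$ the objective equals $v^Tx^*+v'^T(He-x^*)$. Its minimum is $0$, attained at $u^*$.

Vertices with $v'\ne0$ have gaps in $[\sigma H/2,H]$, which lies in one cluster. The remaining vertices lie in the face $v'=0$. This face contains $u^*$ and has dimension at most $m$. By Lemma 3.1, we may take $\ell=m+1$.

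Theorem 4.3 and Lemma 3.2 now give a $0$-certificate $Y$ within the stated number of iterations. Since $\mathcal L^\perp=V^\perp+\mathbb Re$, we can write $Y=d+(\zeta,-\zeta,0)+\alpha e$ with $\zeta\in W$. The condition $Y^Tu^*=0$ forces $\alpha=0$. The first block $\bar x+\zeta$ of $Y$ is the required solution. $\square$

**Integer data.** Let $A,\xi,c$ be integer, of bit size $L_0$. Let $L\ge L_0$ be the size of the whole rational input, including $b,x^0,B^0$ and $\beta$. Hadamard's inequality supplies a $\kappa$ with $\Lambda=O(L_0)$. Taking $\eta$ to be a basic solution gives $\ln C_2=O(L)$.

Theorem 3.1 then brings the infeasibility below $2^{-L}$ in

$$O\big(\min\{\sqrt{nL_0L},\ \sqrt{mn}\,L_0\}\big)$$

iterations. The bound from (1.1) is $O(nL)$, and the standard unbalanced bound is $O(\sqrt nL)$.

For example, suppose that $M$ is totally unimodular and $c$ has polynomially bounded integer entries. Then $\Lambda=O(\ln n)$. The exact optimum is reached in $O(\sqrt{mn}\ln n)$ iterations for every real right-hand side and warm start satisfying A(i)–A(iii).

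**The constants under Freund's conversion.** In [6, Section 2], a standard-form problem with data $(\hat A,b,\hat c)$ and warm start $\hat x^0$ is converted to LP by a shift. The conversion preserves the row space and changes the objective by a vector in that space. Thus $\mathcal D$ is the original dual slack region, and $\kappa$ depends only on $(\hat A,\hat c)$.

Suppose that the conversion uses the shift direction $e$, so that $x^0=\hat x^0+\hat w^0e$. We may take $\eta=\hat w^0e$, and then $c^T\eta=0$. Choose $\hat w^0>0$ at least twice as large as both $\max_j(-\hat x^0_j)$ and $(\hat c^T\hat x^0-B^0)/\beta$. Then (2.1) gives

$$C_2\le\frac{2(1+\beta)}{\min\{1,\beta\}}.$$

In this case the warm start enters (1.2) only through its infeasibility $\xi^Tx^0$.

**Retaining the bound (1.1).** For real data, $\kappa$ may be much larger than $C_1$. One can run an iteration of Freund's algorithm alongside each of ours. Report whichever point has smaller infeasibility, together with the larger of the two lower bounds. The reported sequence is balanced and monotone. It satisfies (1.1), (1.2) and Theorem 3.1(iv) simultaneously.

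**Limits of the results.** If $\ln\kappa$ is of order $L$, the bound (1.2) only matches $O(\sqrt nL)$. If $m$ is much smaller than $n$, methods based on [9] can use fewer iterations. Theorem 3.1(iv), unlike the bounds of [3] and [17], depends on the objective through $\kappa$. We do not know whether $O(n\ln(n\kappa_0))$ iterations suffice when the objective and the right-hand side are both arbitrary real vectors.

## Appendix

Both propositions are standard; see Roos and Vial [15] for the first and [12] for centering along an auxiliary path.

**Proposition A.1.** *Let $\mathcal L$ be any subspace and let $s>0$. Define $\rho=\rho(s,g)$ and $y=y(s,g)$ as in Section 3. Then $y-g\in\mathcal L^\perp$. If $\|\rho\|<1$, then $s'=S(e-\rho)$ is a positive point of $s+\mathcal L$, and $\|\rho(s',g)\|\le\|\rho\|^2$.*

**Proof:** The vector $S(y-g)=-(I-\Pi_s)(Sg-e)$ is orthogonal to $S^{-1}\mathcal L$, which gives the first claim. Clearly $s'>0$ and $s'-s\in\mathcal L$. By the first claim, $\rho(s',g)=\Pi_{s'}(S'y-e)$. The coordinates of $S'y-e$ are $-\rho_j^2$. $\square$

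**Proposition A.2.** *A positive $s\in P$ with $\|\Pi_se\|\le\frac1{100}$ can be found in $O(\sqrt N\ln K)$ iterations.*

**Proof:** Use Proposition A.1 with the subspace $V^\perp$, a point $v\in e+V^\perp$, and the objective $\alpha e$. Start from $v=e$ and $\alpha=1$, where the decrement is zero.

In each iteration, multiply $\alpha$ by $1-1/(25\sqrt N)$ and take one Newton step. A decrement of at most $\frac1{400}$ first rises to at most $\frac1{400}+\frac1{25}<\frac1{20}$, and then returns to at most $\frac1{400}$. Stop when $\alpha\le1/(20K)$.

Every vertex $u$ of $P$ has $v^Tu=1$, and each coordinate is positive at some vertex. Hence $v\le e/\sigma$ and $\|v\|\le K/10$. The vector $\tilde s=y(v,\alpha e)-\alpha e$ lies in $V$, and

$$\|\tilde Sv-e\|\le\tfrac1{400}+\tfrac1{200}<\tfrac1{100}.$$

So $s=\tilde s/e^T\tilde s$ is a positive point of $P$. Return to the subspace $\mathcal L$ of AP. Since $v\in\mathcal L^\perp$, we have $\Pi_se=\Pi_s(e-\tilde Sv)$, and the bound follows. $\square$
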